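\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf How Much of the Weight Space of a Two-Layer ReLU Network\\ Can One Input Sequence Excite?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistently exciting inputs for two-layer networks with rectified linear units (ReLUs) have been designed from the weights that they are meant to reveal. We determine how much of the weight space can be excited by a single input sequence chosen in advance. We consider networks with $m$ inputs, $n$ hidden nodes, unit output weights, no biases and noise-free outputs, and we measure sets of weights by the standard Gaussian measure. First, for $m=n\to\infty$, we show that the smallest fraction of weights left unexcited by a sequence of length $n^2$ is $(2+o(1))n2^{-n}$. Then, for large, polynomially related $m$ and $n$ and every length $N\geq mn$, we show that this fraction is $2^{-(1+o(1))E}$, where $E=\min\{n(N-mn+1),\,m\log_2(N/m)\}$. Finally, in the same range, we prove that $E$ is also the optimal error exponent for reconstructing the weights globally, up to the order of the hidden nodes.
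\end{abstract}

\section{INTRODUCTION}

A feedforward neural network (FNN) can be trained by regarding its weights as the constant state of a dynamical system and running a state estimator \cite{singhal,ylm2}. This requires inputs under which the true weights can be told apart from nearby ones. Such inputs are called persistently exciting (PE).

Yang, Lopez and M\"uller \cite{ylm1} studied this requirement for two-layer ReLU networks with unit output weights and no biases. For each non-singular $n\times n$ weight matrix $W$, they constructed PE inputs of length $n^2$, the least length at which the observability rank condition can hold. Since the construction uses $W$, they also described a set of other weights excited by the same input \cite[Th.~3]{ylm1}. These results were extended to wider networks in \cite{ylm2}. In both papers, the certified weights share one activation pattern, and we will see that they fill at most a fraction $n^{-n}$ of the weight space. This leaves open how large the excited set can be.

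For general shallow ReLU networks, no finite input set identifies every network \cite{xiaxu,sarangi}. Random inputs give exact recovery from polynomially many samples under rank assumptions \cite{bakshi}, and approximate identification from a number of samples that exceeds the parameter count by a logarithmic factor \cite{sarangi}. Closer to our question, Karhadkar et al.\ \cite{karhadkar} related the rank of the Jacobian to the singularity of random binary matrices. They showed that most binary patterns, realizable or not, give full row rank in the overparameterized regime, and they obtained volume bounds under further assumptions. The rank of the sign pattern itself is studied in \cite{becchetti}. As Example~\ref{ex} explains, the block design of \cite{ylm1} and Tikhomirov's singularity theorem \cite{tikhomirov} (see \cite{hu} for sharp singularity asymptotics) give an input of length $n^2$ that misses a fraction $(1/2+o(1))^n$ of the square weight matrices. We are not aware of earlier results that determine the optimum over all inputs.

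In this paper, we find this optimum asymptotically, with respect to the standard Gaussian measure on the weights. For square networks and length $n^2$, it is $(2+o(1))n2^{-n}$. Thus the block design is suboptimal by a factor of order at least $n$. For $m$ inputs and $n$ hidden nodes, with $m$ and $n$ large and polynomially related, we determine the optimal exponent at every length $N\geq mn$. It has two regimes. For $m=n$, to leading order in the exponent, each of the first $\log_2 n$ additional samples reduces the unexcited fraction by a factor $2^{-n}$. After that, the exponent grows only logarithmically with the length. We also show that global reconstruction from noise-free outputs has the same exponent as local observability, even when the number of samples equals the number of weights. The lower bounds hold for all inputs. The matching constructions rest on viewing the activation pattern as the generator matrix of a binary linear code.

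Section~\ref{sec:pre} fixes the setting and collects the algebraic and probabilistic tools. Section~\ref{sec:main} gives a motivating example and proves the two main theorems. Section~\ref{sec:num} evaluates the bounds for two network sizes.

\section{PRELIMINARIES AND SETUP}\label{sec:pre}

We write $[N]=\{1,\ldots,N\}$, $\mathbf 1_n$ for the all ones vector, and $T_I$ for the submatrix of $T$ with rows in $I$. A binary matrix has a real rank, $\rank T$, and a rank over the field $\F$, $\rank_2T$. Considering minors shows that $\rank_2T\leq\rank T$. For $a\in\F^n$, $|a|$ is the number of ones in $a$, and $Ta$ is computed modulo $2$. For a subspace $F\subseteq\F^n$,
\begin{align}\label{eq:fourier}
\frac{1}{|F^\perp|}\sum_{a\in F^\perp}(-1)^{a^\top t}=\begin{cases}1,&t\in F,\\0,&t\notin F.\end{cases}
\end{align}
A vector or matrix is called Gaussian if its entries are independent standard normal variables.

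\subsection{Two-layer Networks and Persistency of Excitation}

Let $W=[w_1,\ldots,w_n]\in\R^{m\times n}$ and $\sigma(x)=\max(0,x)$. As in \cite{ylm1}, the constant state $W$ is observed through the outputs $y_i=\sum_{j=1}^n\sigma(w_j^\top u_i)$. An input sequence $U=[u_1,\ldots,u_N]^\top\in\R^{N\times m}$ gives the observability mapping $\mathscr H_U(W)=\sigma(UW)\mathbf 1_n$.

\begin{definition}
The input $U$ is PE for $W$ if $\mathscr H_U(W')\neq\mathscr H_U(W)$ for all $W'\neq W$ in some neighborhood of $W$.
\end{definition}

Let $\chi(x)=1$ for $x>0$ and $\chi(x)=0$ otherwise, applied element-wise. For a binary matrix $T$ with rows $t_i^\top$, let $J(T,U)$ be the matrix with rows $t_i^\top\otimes u_i^\top$. With the activation pattern $T=\chi(UW)$, we have
\begin{align}\label{eq:lin}
\mathscr H_U(W)=J(T,U)\operatorname{vec}(W).
\end{align}
The pattern is locally constant outside finitely many hyperplanes. Hence, for almost every $W$, the input is PE if and only if $\rank J(T,U)=mn$. We use this equivalence without further mention.

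The following rank formula is familiar from rigidity theory; see, e.g., \cite{whiteley}.

\begin{lemma}\label{lem:rank}
For almost every $V\in\R^{N\times p}$, all binary matrices $T$ with $N$ rows satisfy
\begin{align}\label{eq:rank}
\rank J(T,V)=\min_{I\subseteq[N]}\big(N-|I|+p\rank T_I\big).
\end{align}
We call such $V$ generic.
\end{lemma}
\begin{proof}
The rows of $J(T,V)$ indexed by $I$ lie in a space of dimension $p\rank T_I$, which gives ``$\leq$''. By the matroid union theorem of Edmonds and Nash-Williams \cite{oxley}, the right-hand side is the largest total size of $p$ disjoint, linearly independent sets of rows of $T$. Set the rows of $V$ indexed by the $l$th set equal to the $l$th standard basis vector. Then a minor of the required size is nonzero. This minor is a polynomial in $V$, so it is nonzero almost everywhere. There are countably many $T$.
\end{proof}

\begin{definition}
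A matrix $T\in\{0,1\}^{N\times n}$ is balanced if, for every $k$ and every subspace $F\subseteq\F^n$ of codimension $k$, at least $mk$ rows of $T$ lie outside $F$.
\end{definition}

Taking $F$ to be the span of the rows in $I$, we see that a balanced $T$ has $\rank_2T=n$ and
\begin{align}\label{eq:bal}
N-|I|\geq m(n-\rank T_I),\qquad I\subseteq[N].
\end{align}
By (\ref{eq:rank}), $J(T,V)$ then has full column rank for every generic $V\in\R^{N\times p}$ with $p\leq m$.

\subsection{Gaussian Sign Patterns}

Unit vectors are called $\rho$-orthogonal if their pairwise inner products lie in $[-\rho,\rho]$. The angle $\theta$ between two independent Gaussian vectors in $\R^p$ satisfies the standard cap estimates
\begin{align}\label{eq:cap}
\Pb(|\cos\theta|>\rho)\leq2e^{-p\rho^2/2},\quad\Pb(\sin\theta\leq t)\leq t^{p-1}.
\end{align}
Consequently, the normalized columns of a Gaussian $p\times n$ matrix become $\rho$-orthogonal after at most $2b-2$ deletions, except with probability at most
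\begin{align}\label{eq:match}
\big(n^2e^{-p\rho^2/2}\big)^b.
\end{align}
Indeed, (\ref{eq:match}) bounds the probability that there are $b$ disjoint offending pairs. If there are not, we delete a maximal family of disjoint offending pairs.

\begin{lemma}\label{lem:cone}
Let $\Sigma\in\R^{q\times q}$ be a covariance matrix with eigenvalues in $[1-\kappa,1+\kappa]$, where $\kappa\leq1/2$. The probabilities of any Borel cone under $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\mathrm I_q)$ differ by a factor of at most $e^{2\kappa q}$.
\end{lemma}
\begin{proof}
Put $r=((1+\kappa)/(1-\kappa))^{q/2}\leq e^{2\kappa q}$. The density of $\mathcal N(0,\Sigma)$ is at most $r$ times that of $\mathcal N(0,(1+\kappa)\mathrm I_q)$, and at least $1/r$ times that of $\mathcal N(0,(1-\kappa)\mathrm I_q)$. Cones are invariant under positive scaling.
\end{proof}

For unit vectors $x_1,\ldots,x_k$ and a Gaussian vector $g$, consider the parity $\sum_j\chi(x_j^\top g)\bmod2$. Let $\nu$ be the probability of its less likely value, and call $1-2\nu$ its bias. Part (b) below isolates one hyperplane along a random segment, an idea also used in \cite{ckm}. Part (c) starts from the standard bound of a squared mean by noise stability \cite{odonnell}.

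\begin{lemma}\label{lem:par}
The following statements hold.

(a) If $x_1$ makes an angle $\theta\in[0,\pi/2]$ with the span of the other vectors, then $\nu\geq\theta/\pi$.

(b) If the angle between $x_1$ and each other vector has sine at least $\vartheta\in(0,1]$, then $\nu\geq\vartheta/(8\pi k)$.

(c) Let $\rho>0$ be smaller than an absolute constant. If $k\geq1/\rho$ and the vectors become $\rho$-orthogonal after at most $\rho k$ deletions, then the bias is at most $\rho^{1/5}$.
\end{lemma}
\begin{proof}
(a) Write $x_1^\top g=\xi\cos\theta+\xi'\sin\theta$, where $\xi,\xi'$ are standard normal and $\xi'$ is independent of $(\xi,x_2^\top g,\ldots,x_k^\top g)$. Given the latter variables, each value of the parity has probability at least $\Pb(\xi'\sin\theta>|\xi|\cos\theta\mid\xi)$. The mean of this quantity is $\theta/\pi$.

For (b) and (c), let $g'$ be an independent copy of $g$ and put $g^\pm=g\cos\phi\pm g'\sin\phi$, where $0<\phi\leq\pi/4$. Both vectors are Gaussian. Up to a null set, $x_j^\top g^+$ and $x_j^\top g^-$ have different signs exactly on the event
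\begin{align*}
C_j=\{|x_j^\top g|<|x_j^\top g'|\tan\phi\},\qquad\Pb(C_j)=\tau\coloneqq2\phi/\pi.
\end{align*}

(b) Take $\phi=\vartheta/(4k)$. For $j\geq2$, the density of $(x_1^\top g,x_j^\top g)$ is at most $1/(2\pi\vartheta)$. Conditioning on $g'$ gives
\begin{align*}
\Pb(C_1\cap C_j)\leq\frac{2\tan^2\phi}{\pi\vartheta}\leq\frac{\phi}{\pi k}.
\end{align*}
Thus $C_1$ occurs alone with probability at least $\phi/\pi$. In that case, one of $g^\pm$ has the less likely parity, so $2\nu\geq\phi/\pi$.

(c) Let $k_0\geq k/2$ vectors remain after the deletions. Put $\ell=\frac14\ln(1/\rho)$ and $Q=\lceil20\ell\rceil$, and choose $\phi$ so that $\tau=\ell/k_0\leq1/2$. The vectors $g^\pm$ have correlation $\cos2\phi\geq0$, so they can be realized as conditionally independent and identically distributed. By Jensen's inequality, the squared bias is at most the mean of $(-1)^{\#\{j:\,C_j\text{ occurs}\}}$. Let $Z$ count the events $C_j$ that occur among the remaining vectors. The deleted vectors change this mean by at most $2\rho k\tau\leq4\rho\ell$, so
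\begin{align*}
(1-2\nu)^2\leq\Ex(-1)^Z+4\rho\ell.
\end{align*}
Let $Z_0$ be binomial with parameters $k_0$ and $\tau$. An intersection of $q\leq Q$ of the remaining events is a cone in $2q$ normal variables. Lemma~\ref{lem:cone} with $\kappa=q\rho$ shows that its probability is within a factor $e^{4q^2\rho}$ of $\tau^q$. Hence
\begin{align*}
\Big|\Ex\tbinom Zq-\Ex\tbinom{Z_0}q\Big|\leq5Q^2\rho\,\frac{\ell^q}{q!},\qquad\Ex\tbinom{Z_0}q\leq\frac{\ell^q}{q!}.
\end{align*}
For an integer $z\geq0$, Taylor's formula for $(1+x)^z$ at $x=-2$ gives $|(-1)^z-\sum_{q<Q}(-2)^q\binom zq|\leq2^Q\binom zQ$. Since $\Ex(-1)^{Z_0}=(1-2\tau)^{k_0}\leq e^{-2\ell}$, we obtain
\begin{align*}
\Ex(-1)^Z\leq e^{-2\ell}+5Q^2\rho e^{2\ell}+3\frac{(2\ell)^Q}{Q!}=O(\ell^2\rho^{1/2}).
\end{align*}
Therefore, $(1-2\nu)^2\leq\rho^{2/5}$ for small $\rho$.
\end{proof}

The next lemma uses the usual column exposure argument. Its first case is an analogue of Odlyzko's subspace bound \cite{odlyzko}.

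\begin{lemma}\label{lem:low}
Let $V\in\R^{q\times p}$ have unit rows, let $X\in\R^{p\times n}$ be Gaussian, and let $0\leq d\leq\min(q,n)$. Then
\begin{align*}
\Pb\big(\rank_2\chi(VX)\leq d\big)\leq\tbinom nd\,\omega^{n-d}
\end{align*}
in each of the following cases.

(a) The eigenvalues of $VV^\top$ lie in $[1-\kappa,1+\kappa]$ with $\kappa\leq1/2$, and $\omega=2^{d-q}e^{2\kappa q}$.

(b) The rows are $\rho$-orthogonal with $\rho$ smaller than an absolute constant, and $\omega=2^{d-q}+\rho^{1/15}$.
\end{lemma}
\begin{proof}
If the rank is at most $d$, some $d$ columns span all the others. The columns are independent, so it suffices to show that one column lies in a given $d$-dimensional subspace of $\F^q$ with probability at most $\omega$. In case (a), apply Lemma~\ref{lem:cone} to the $2^d$ orthants concerned. In case (b), by (\ref{eq:fourier}), it suffices to show that the parity of any $k\geq1$ rows has bias at most $\rho^{1/15}$. For $k\geq\rho^{-1/3}$, this is Lemma~\ref{lem:par}(c) with parameter $\rho^{1/3}$. For smaller $k$, Lemma~\ref{lem:cone} bounds the bias by $e^{2k^2\rho}-1=O(\rho^{1/3})$.
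\end{proof}

\section{ANALYSIS OF THE UNEXCITED WEIGHTS}\label{sec:main}

We first identify a simple obstruction to excitation. We then show that it determines the optimum for square networks at minimal length. At greater lengths, it competes with a second obstruction.

\subsection{Motivating Example and Problem Formulation}

\begin{example}\label{ex}
Let $m=n$ and $N=n^2$, and measure sets of weights by the Gaussian measure. The weights certified by \cite[Th.~3]{ylm1} share one pattern $T$ with distinct columns. The $n$ sets of vectors $w_j$ that realize these columns are disjoint, so the product of their measures is at most $n^{-n}$. Allowing permutations of the hidden nodes raises this bound only to $n!/n^n$.

The set actually excited can be much larger. Repeat each standard basis vector $n$ times and perturb the resulting input generically. As the perturbation tends to zero, the pattern becomes $\chi(W)\otimes\mathbf 1_n$, which is the block form used in \cite{ylm1}. The rank condition then holds if and only if the uniformly distributed binary matrix $\chi(W)$ is non-singular. It fails with probability $(1/2+o(1))^n$ by \cite{tikhomirov}. Pairs of equal rows show that this probability is at least of order $n^22^{-n}$.

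On the other hand, every input fails with probability at least $n2^{-n}$. The square matrix $J(T,U)$ is singular if $T$ has a zero row or more than $n$ equal rows. We may therefore assume that no $u_i$ is zero. Multiplying the columns of $W$ by independent random signs preserves its distribution. Almost surely, it adds one uniformly distributed vector of $\F^n$ to all rows of $T$. Thus, if $R$ is the number of distinct rows,
\begin{align}\label{eq:zero}
\Pb(T\text{ has a zero row})=2^{-n}\,\Ex R.
\end{align}
If $R\geq n$, at least $n$ of the $2^n$ sign choices produce a zero row. If $R<n$, all of them leave more than $n$ equal rows.
\end{example}

For Gaussian $W$, let $\eps(U)$ be the probability that $U$ is not PE for $W$. By homogeneity, this is also the unexcited fraction, by volume, of any Euclidean ball centered at the origin. Let $\bar\eps(U)$ be the infimum, over Borel estimators $\Phi:\R^N\to\R^{m\times n}$, of the probability that $\Phi(\mathscr H_U(W))$ is not a column permutation of $W$. Our aim is to determine
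\begin{align*}
\eps^*(m,n,N)=\inf_U\eps(U),\qquad\bar\eps^*(m,n,N)=\inf_U\bar\eps(U),
\end{align*}
where $U$ ranges over $\R^{N\times m}$. We have
\begin{align}\label{eq:order}
\eps(U)\leq\bar\eps(U).
\end{align}
To see this, consider a region of constant pattern in which $J(T,U)$ has a nonzero kernel vector. Within this region, the output is constant on each line in that direction. An estimator succeeds at no more than $n!$ points of such a segment, so by Fubini's theorem it fails almost everywhere in the region. For $N<mn$, both quantities in (\ref{eq:order}) equal $1$. In this sense, $mn$ is the minimal length.

\subsection{Inputs of Minimal Length}

The following result shows that the lower bound in Example~\ref{ex} is too small by exactly a factor of two, asymptotically.

\begin{theorem}\label{th:min}
As $n\to\infty$,
\begin{align*}
\eps^*(n,n,n^2)=(2+o(1))\,n\,2^{-n}.
\end{align*}
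\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and let $n$ be large. Implied constants may depend on $\eta$. Steps 1--3 prove the lower bound, and Steps 4--6 prove the upper bound.

\emph{Step 1: Small caps contain at most $n$ inputs.} For the lower bound, we may assume $\eps(U)\leq2n2^{-n}$. Then no $u_i$ is zero, and we normalize all of them. Let $\theta_{il}$ be the angle between $u_i$ and $u_l$, so that $\Pb(t_i=t_l)=(1-\theta_{il}/\pi)^n$. Put $A_i(\phi)=\{l:\theta_{il}\leq\phi\}$.

Let $\phi\leq\pi/4$ and write $u_l=u_i\cos\theta_{il}+z_l\sin\theta_{il}$ with unit vectors $z_l\perp u_i$. A Gaussian vector $w$ can take different signs on the inputs in $A_i(\phi)$ only if $|w^\top u_i|\leq\tan\phi\,\max_l|w^\top z_l|$. The two sides are independent, so this has probability
\begin{align}\label{eq:split}
O(\phi\sqrt{\ln n}).
\end{align}
For $\psi=1/\ln n$, all rows indexed by $A_i(\psi)$ are therefore equal with probability $(1-o(1))^n>2n2^{-n}$. Hence $|A_i(\psi)|\leq n$ for all $i$.

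\emph{Step 2: Few inputs lie in clusters of size above $n/2$.} Put $\phi=(\ln n)^{1/4}/n$, and call $i$ crowded if $|A_i(\phi)|>n/2$. We claim that fewer than $\eta n^2$ indices are crowded.

Otherwise, by Step 1, we can greedily select at least $\eta n$ crowded indices with mutual angles above $\psi$. Their sets $A_i(\phi)$ are disjoint. For selected $i\neq l$, let $\mathcal E_{il}$ be the event that all rows indexed by $A_i(\phi)\cup A_l(\phi)$ are equal. On this event, the rank condition fails. By (\ref{eq:split}),
\begin{align}\label{eq:pair}
\Pb(\mathcal E_{il})\geq\max(0,1-\theta_{il}/\pi-\zeta)^n,
\end{align}
where $\zeta=O((\ln n)^{3/4}/n)$. Since $\eps(U)\leq2n2^{-n}$, this gives $u_i^\top u_l\leq o(1)$ for all selected pairs.

Suppose that $q$ selected inputs have inner product below $-0.01$ with a given one. The squared norm of their sum lies between $10^{-4}q^2$ and $q+o(1)q^2$, so $q=O(1)$. We can thus retain $M=\Omega(n)$ selected inputs that are $0.01$-orthogonal. A hyperplane separates at most $M^2/4$ of their pairs, so the average of $\theta_{il}/\pi$ over these pairs is at most $M/(2M-2)$. By (\ref{eq:pair}) and convexity,
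\begin{align*}
\sum_{i<l}\Pb(\mathcal E_{il})\geq\tbinom M2\Big(\tfrac12-\tfrac1{2M-2}-\zeta\Big)^n\geq n^{2-o(1)}2^{-n}.
\end{align*}
Two different events $\mathcal E_{il}$ impose two linearly independent sign agreements on at most four inputs. By Lemma~\ref{lem:cone} with $\kappa=0.03$, one hidden node satisfies both with probability at most $e^{0.24}/4<1/3$. Bonferroni's inequality now gives $\eps(U)\geq n^{2-o(1)}2^{-n}-n^83^{-n}$, a contradiction.

\emph{Step 3: Counting distinct rows.} Let $c_i$ be the number of rows equal to $t_i$. If $i$ is not crowded, Step 1 gives
\begin{align*}
\Ex c_i\leq\tfrac n2+ne^{-n\phi/\pi}+n^2e^{-n\psi/\pi}=(\tfrac12+o(1))n.
\end{align*}
Since $R=\sum_i1/c_i$, Jensen's inequality and Step 2 yield $\Ex R\geq(2-2\eta-o(1))n$. The lower bound follows from (\ref{eq:zero}), as $\eta$ is arbitrary.

\emph{Step 4: The construction.} Let $V$ have $L=\lceil(2+\eta)n\rceil\leq3n$ independent rows, uniform on the unit sphere of $\R^n$. Form $U_0\in\R^{n^2\times n}$ by repeating these rows as evenly as possible. Each multiplicity lies in $[n/3,n/2]$. Put $S=\chi(VW)$.

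If $\chi(U_0W)$ is not balanced, some subspace $F$ of dimension $d<n$ contains more than $nd$ of its rows. Then at least $2d+1$ rows of $S$ lie in $F$, and fewer than $3(n-d)$ lie outside. The case $d=0$ has probability at most $L2^{-n}$ for every $V$. We divide the other cases at $d=(1-\gamma)n$, with a constant $0<\gamma\leq\eta/12$ chosen in the next step.

\emph{Step 5: The case $d>(1-\gamma)n$.} A nonzero $a\in F^\perp$ satisfies $|Sa|<3\gamma n$. Let $\nu_a$ be the quantity $\nu$ of Lemma~\ref{lem:par} for the normalized columns of $W$ in the support of $a$. Given $W$, the entries of $Sa$ are independent. A union bound over $a$ and over sets of $\lfloor3\gamma n\rfloor$ positions bounds the probability of this case, over $V$ and $W$, by $(e/\gamma)^{3\gamma n}G$, where
\begin{align*}
G=\sum_{a\neq0}\Ex(1-\nu_a)^{(2+3\eta/4)n}.
\end{align*}
Choose a small constant $\rho$ with $((1+\rho^{1/5})/2)^{2+3\eta/4}\leq2^{-2-\eta/2}$, and put $b=\lceil5/\rho^2\rceil$. Then (\ref{eq:match}), with $p=n$, is at most $8^{-n}$. By Lemma~\ref{lem:par}(c), the vectors with $|a|\geq2b/\rho$ contribute at most $2^n(8^{-n}+2^{-(2+\eta/2)n})$ to $G$.

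There are $n^{O(1)}$ other vectors. Those with $|a|=1$ contribute at most $4^{-n}$ each. If $|a|=r+1\geq2$, the angle $\theta$ between one column and the span of the other $r=O(1)$ columns has a density proportional to $\sin^{n-r-1}\theta\cos^{r-1}\theta$, with normalizing factor $n^{O(1)}$. On $[0,\pi/2]$,
\begin{align*}
\sin\theta\,(1-\theta/\pi)^2\leq\theta(1-\theta/\pi)^2\leq4\pi/27<1/2.
\end{align*}
By Lemma~\ref{lem:par}(a), each such vector contributes at most $n^{O(1)}(4\pi/27)^n$.

Hence $G\leq2^{-(1+c)n}$ for some $c>0$ depending only on $\eta$. Choose $\gamma$ so small that $(e/\gamma)^{3\gamma}<2^c$. By Markov's inequality, for a set of $V$ of probability at least $1/2$, this case has probability $o(2^{-n})$ over $W$. By (\ref{eq:cap}), we can fix such a $V$ whose rows are also $n^{-1/3}$-orthogonal.

\emph{Step 6: The case $1\leq d\leq(1-\gamma)n$.} By Lemma~\ref{lem:low}(b), some $2d+1$ rows of $S$ have rank at most $d$ over $\F$ with probability at most
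\begin{align*}
\tbinom L{2d+1}\tbinom nd\big(2^{-d-1}+n^{-1/45}\big)^{n-d}.
\end{align*}
Put $d_0=\lceil6/\gamma\rceil$. For $d\leq d_0$, this is at most $(1/4+o(1))^n$. For $d>d_0$, it is at most $16^n2^{-d_0\gamma n}\leq4^{-n}$. The sum over $d$ is $o(2^{-n})$.

Thus $\chi(U_0W)$ is balanced except with probability at most $(L+o(1))2^{-n}$. Let generic inputs $U$ converge to $U_0$. For almost every $W$, we eventually have $\chi(UW)=\chi(U_0W)$. Lemma~\ref{lem:rank} and dominated convergence give $\eps^*(n,n,n^2)\leq(L+o(1))2^{-n}$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
The constant $2$ reflects a trade-off. Clustering the inputs reduces the number of rows that can vanish. However, two clusters of size above $n/2$ cause a failure whenever they receive the same pattern. The construction therefore uses about $2n$ clusters of size just below $n/2$, in place of $n$ blocks of size $n$.
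\end{remark}

\subsection{Longer Inputs and Global Reconstruction}

We now allow $m\neq n$ and any length $N=mn+s$ with $s\geq0$. Put $K=N/m\geq n$ and
\begin{align}\label{eq:E}
E=\min\{n(s+1),\ m\log_2K\}.
\end{align}
The first term accounts for $s+1$ inputs that activate no hidden node. The second accounts for two hidden nodes that no input separates.

\begin{theorem}\label{th:exp}
Fix $\alpha\geq1$. As $m\to\infty$, uniformly over $m^{1/\alpha}\leq n\leq m^\alpha$ and $N\geq mn$, both $\eps^*(m,n,N)$ and $\bar\eps^*(m,n,N)$ are of the form $2^{-(1+o(1))E}$.
\end{theorem}

The construction uses $m-1$ input coordinates to determine the activation pattern. A small last coordinate then reveals the remaining weights. We first establish the required properties of the pattern.

\begin{lemma}\label{lem:design}
Fix $\alpha\geq1$ and $\eta\in(0,1/4)$. Let $m$ be sufficiently large, let $n$ and $N$ be as in Theorem~\ref{th:exp}, and put $p=m-1$. There is a set of matrices $V\in\R^{N\times p}$ of positive measure with the following property. For Gaussian $X\in\R^{p\times n}$, with probability at least $1-2^{-(1-4\eta)E}$, the pattern $T=\chi(VX)$ is balanced and satisfies
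\begin{align}\label{eq:nohalf}
Ta\neq\chi(Vx)\quad\text{for all }x\in\R^p\text{ and all }|a|\geq2.
\end{align}
\end{lemma}
\begin{proof}
Let $V$ be Gaussian and independent of $X$. Put
\begin{align*}
\lambda=K^\eta,\quad\vartheta=\lambda^3/K,\quad\rho=m^{-\eta/(4\alpha)},\quad\delta=\rho^{1/5}.
\end{align*}
Since $K\geq m^{1/\alpha}$, we have $\rho\geq\lambda^{-1/4}$. Call $a\in\F^n$ light if $|a|\leq\lambda$, and heavy otherwise. There are at most $(n+1)^\lambda$ light vectors.

\emph{Step 1: Typical weights.} By (\ref{eq:cap}), all angles between columns of $X$ have sine at least $2\vartheta$, except with probability at most
\begin{align}\label{eq:sep}
n^2(2\vartheta)^{p-1}=K^{-(1-3\eta-o(1))m}.
\end{align}
By (\ref{eq:match}) with $b=\lfloor\rho\lambda/2\rfloor$, the normalized columns are $\rho$-orthogonal after at most $\rho\lambda-2$ deletions, except with probability $e^{-\Omega(\rho^3\lambda m)}=o(K^{-m})$. Fix $X$ with both properties.

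For $a\neq0$, consider the parity of the columns in the support of $a$. If $|a|\geq2$, consider also the parity obtained by adjoining an arbitrary vector $x$; adjoining $x=0$ has no effect. For light $a$, all these parities satisfy
\begin{align*}
\nu\geq\frac{\vartheta}{8\pi(\lambda+1)}>\nu_0\coloneqq\frac{\lambda^2}{52K}.
\end{align*}
Indeed, the sine of the angle is a metric on lines. At most one column is at distance less than $\vartheta$ from $x$, and Lemma~\ref{lem:par}(b) applies with any other column in the support as $x_1$. For heavy $a$, all these parities have bias at most $\delta$ by Lemma~\ref{lem:par}(c), where $x$ is counted among the deleted vectors.

\emph{Step 2: Sampling the parities.} Given $X$, the rows of $T$ are independent and identically distributed. We claim that, except with probability $o(K^{-m})$, condition (\ref{eq:nohalf}) holds and
\begin{align}
|Ta|&\geq\lambda^2m/104&&\text{for all light }a\neq0,\label{eq:light}\\
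\big|N-2|Ta|\big|&\leq2\delta N&&\text{for all heavy }a.\label{eq:heavy}
\end{align}
By the Chernoff and Hoeffding bounds, (\ref{eq:light}) and (\ref{eq:heavy}) fail with probabilities at most $(n+1)^\lambda e^{-\nu_0N/8}$ and $2^{n+1}e^{-\delta^2N/2}$. Both are $o(K^{-m})$, because $\nu_0N=\lambda^2m/52$ and $\delta^2N\geq\max(m^{0.9}n,\,mK^{0.9})$.

For (\ref{eq:nohalf}), we use the $\epsilon$-net theorem \cite{hw,behw}. Suppose that a class of sets has Vapnik--Chervonenkis (VC) dimension at most $m$, and that each set has probability greater than $\epsilon\geq8/N$. Then $N$ independent samples miss some set with probability at most $2(2eN/m)^m2^{-\epsilon N/2}$. For fixed $a$ with $|a|\geq2$, apply this to the sets
\begin{align*}
\{v\in\R^p:\chi(v^\top X)a\neq\chi(v^\top x)\},\qquad x\in\R^p.
\end{align*}
These are symmetric differences of one fixed set with homogeneous halfspaces, so their VC dimension is at most $p$. By Step 1, we may take $\epsilon=\nu_0$ for light $a$ and $\epsilon=1/4$ for heavy $a$. The total failure probability is at most
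\begin{align*}
2(2eK)^m\big((n+1)^\lambda2^{-\lambda^2m/104}+2^{n-N/8}\big)=o(K^{-m}).
\end{align*}

\emph{Step 3: Subspaces of large dimension.} Assume (\ref{eq:light}) and (\ref{eq:heavy}). Suppose that a subspace $F$ of dimension $d=n-k$ has fewer than $mk$ rows outside it. Then $k\geq1$, and any nonzero $a\in F^\perp$ gives
\begin{align*}
mk>|Ta|\geq\min(\lambda^2m/104,\,N/4)\geq8\lambda m.
\end{align*}
Thus $n\geq k>8\lambda$. A uniform element of $F^\perp$ has $k$ coordinates that are independent and uniform. By Hoeffding's bound, it is light with probability at most $e^{-\lambda}\leq\delta$. By (\ref{eq:fourier}), the fraction of rows in $F$ is the average of $1-2|Ta|/N$ over $a\in F^\perp$, so it is at most $3\delta$. But $F$ contains more than $md+s\geq Nd/n$ rows. Hence $T$ is balanced unless $\lambda<n$ and
\begin{align}\label{eq:rest}
\begin{gathered}
\text{for some }d\leq3\delta n,\text{ there are }md+s+1\text{ rows}\\
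\text{of }T\text{ of rank at most }d\text{ over }\F.
\end{gathered}
\end{align}

\emph{Step 4: Subspaces of small dimension.} Suppose that $\lambda<n$, so that $\ln N=O(\ln m)$. Put $q=\lceil m/\ln^2m\rceil$ and note that $nq\geq m\log_2K\geq E$. The singular values of a Gaussian $q\times p$ matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$ \cite{ds}. Take $t^2=4q\ln N=o(m)$ and a union bound over sets of $q$ rows. With probability $1-o(1)$, any $q$ normalized rows of $V$ then satisfy the hypothesis of Lemma~\ref{lem:low}(a) with $\kappa=o(1)$. By (\ref{eq:cap}), all normalized rows are also $m^{-1/3}$-orthogonal with probability $1-o(1)$. For such $V$, we bound the probability of (\ref{eq:rest}) over an unconditioned Gaussian $X$.

If $d=0$, there are $q'=\min(s+1,q)$ zero rows. By Lemma~\ref{lem:low}(a), this has probability at most $N^{q'}2^{-(1-o(1))nq'}\leq2^{-(1-o(1))E}$.

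If $d\geq1$ and $n\leq m\ln^2m$, some $q$ rows have rank at most $\lfloor3\delta n\rfloor=o(q)$. By Lemma~\ref{lem:low}(a), this has probability at most $N^q2^n2^{-(1-o(1))nq}\leq2^{-(1-o(1))E}$.

If $d\geq1$ and $n>m\ln^2m$, then $n\geq E$, and some $d+1$ rows have rank at most $d$. Since $\delta\ln N=o(1)$, Lemma~\ref{lem:low}(b) bounds the probability by
\begin{align*}
\sum_{d\leq3\delta n}N^{d+1}n^d\big(\tfrac12+o(1)\big)^{n-d}\leq2^{-(1-o(1))n}\leq2^{-(1-o(1))E}.
\end{align*}

Finally, by (\ref{eq:sep}) and Markov's inequality, there is a set of $V$ of probability at least $1/2$ for which the exceptions in Steps 1 and 2 have probability at most $2^{-(1-3\eta-o(1))E}$ over $X$. If $\lambda<n$, we intersect this set with the one from Step 4. Adding the bounds proves the lemma, since $E\to\infty$.
\end{proof}

We can now prove Theorem~\ref{th:exp}.

\begin{proof}
By (\ref{eq:order}), it suffices to bound $\eps^*$ from below and $\bar\eps^*$ from above.

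\emph{Step 1: The lower bound.} Fix any $U$. By Sauer's lemma, $\chi(Uw)$ takes at most $(eK)^m$ values as $w$ ranges over $\R^m$. The first two columns of $T$ are independent and identically distributed, so they coincide with probability at least $(eK)^{-m}$. The rank condition then fails. This gives the lower bound when $E=m\log_2K$.

Otherwise, $E=n(s+1)\leq m\log_2K$, and hence $s/N=o(1)$. For Gaussian $w$, the number $Z$ of indices with $u_i^\top w\leq0$ has mean at least $N/2$. A uniformly random set of $s+1$ indices consists only of such indices with probability at least
\begin{align*}
\Ex\big(\max(0,Z-s)/N\big)^{s+1}\geq(1/2-s/N)^{s+1}.
\end{align*}
Some fixed set attains this bound. Its $s+1$ rows of $T$ vanish with probability at least $(1/2-s/N)^{n(s+1)}=2^{-(1+o(1))E}$. In that case, $J(T,U)$ has fewer than $mn$ nonzero rows.

\emph{Step 2: Reconstruction in dimension $p=m-1$.} By Fubini's theorem, we can choose $V$ as in Lemma~\ref{lem:design} and $z\in\R^N$ such that $V$ has no zero row and both $V$ and $[V,z]$ are generic. For binary $N\times n$ matrices $T$ and $T'$, consider the subspace
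\begin{align*}
\{X:J(T,V)\operatorname{vec}(X)\in\operatorname{range}J(T',V)\}.
\end{align*}
Call $X$ good if it lies in none of these subspaces that are proper, if $VX$ has no zero entry, and if $\chi(VX)$ is balanced and satisfies (\ref{eq:nohalf}). A Gaussian $X$ is good with probability at least $1-2^{-(1-4\eta)E}$.

Let $X$ be good, and let $X'\in\R^{p\times n}$ satisfy $\mathscr H_V(X')=\mathscr H_V(X)$. We show that $X'$ is a column permutation of $X$. Put $T=\chi(VX)$ and $T'=\chi(VX')$. By (\ref{eq:lin}) and goodness, the range of $J(T,V)$ is contained in that of $J(T',V)$. The former has dimension $pn$, so $\rank T'=n$ and $\rank J([T,T'],V)=pn$. Lemma~\ref{lem:rank} provides $I\subseteq[N]$ with
\begin{align}\label{eq:joint}
N-|I|+p\rank\,[T,T']_I=pn.
\end{align}
With $d=\rank T_I$, (\ref{eq:bal}) gives $m(n-d)+pd\leq pn$. Since $m>p$, we have $d=n$. Then (\ref{eq:joint}) forces $I=[N]$ and $\rank\,[T,T']=n$.

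It follows that $\rank_2[T,T']\leq n=\rank_2T$, so every column of $T'$ equals $Ta$ for some $a\in\F^n$. These columns are nonzero and distinct. By (\ref{eq:nohalf}), they are the columns of $T$ in some order. After permuting the columns of $X'$, we have $T'=T$, and (\ref{eq:lin}) gives $X'=X$.

\emph{Step 3: Adding the last coordinate.} Put $U_\tau=[V,\tau z]$ for $\tau>0$. Scaling columns does not change the rank, so $J(T,U_\tau)$ has full column rank for every balanced $T$. Let $\mathcal B\subset\R^{m\times n}$ be a closed Euclidean ball centered at the origin. Consider the estimator that returns the lexicographically first point of $\mathcal B$ consistent with the output, or zero if there is none. It is semialgebraic, and hence Borel.

Let $W\in\mathcal B$, and suppose that its first $p$ rows form a good matrix $X$. We claim that the estimator succeeds at $W$ for all sufficiently small $\tau$. Otherwise, there are $\tau_r\to0$ and $W_r\in\mathcal B$ such that $W_r$ has the same output as $W$ under $U_{\tau_r}$ but is not a column permutation of $W$. Pass to a convergent subsequence, and let $X'$ consist of the first $p$ rows of its limit. By continuity, $\mathscr H_V(X')=\mathscr H_V(X)$. By Step 2, after applying one permutation to all $W_r$, we have $X'=X$. Since $VX$ has no zero entry,
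\begin{align*}
\chi(U_{\tau_r}W_r)=\chi(VX)=\chi(U_{\tau_r}W)
\end{align*}
for large $r$. Then (\ref{eq:lin}) gives $W_r=W$, a contradiction.

Letting $\tau\to0$, dominated convergence yields $\bar\eps^*\leq2^{-(1-4\eta)E}+\Pb(W\notin\mathcal B)$. Since $\mathcal B$ and $\eta$ are arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Both upper bounds are existence results for exact outputs. The constructed inputs are close to degenerate configurations, and we claim neither a well-conditioned Jacobian nor an efficient estimator. The lower bounds apply to every input sequence fixed in advance and to every estimator.
\end{remark}

\section{NUMERICAL RESULTS}\label{sec:num}

The values below are evaluations of the formulas above, not simulations. For the size $m=n=3$ used in \cite{ylm1}, the set certified by \cite[Th.~3]{ylm1} has measure at most $1/27$, or $2/9$ with permutations. By Example~\ref{ex}, no input of length $9$ excites a set of measure above $5/8$.

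For $m=n=64$, the leading-order exponent (\ref{eq:E}) takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$N$&4096&4097&4098&4101&8192\\\hline
$E$&64&128&192&384&448
\end{tabular}
\end{center}
The first five additional samples raise $E$ by $320$, whereas the next $4091$ raise it by $64$.

\section{CONCLUSION}

We determined, asymptotically, how much Gaussian weight mass one fixed input sequence can excite in a two-layer ReLU network with unit output weights and no biases. For square networks at minimal length, the smallest unexcited fraction is $(2+o(1))n2^{-n}$. For polynomially related dimensions, we found the optimal exponent at every length $N\geq mn$ and showed that it also governs global reconstruction from exact outputs. The corresponding questions for fixed input dimension, and for inputs that must keep the Jacobian well conditioned, are not settled by these results.

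\end{document}
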